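# Safety Evaluation of Continuous Paths in Subpolynomial Time for Non-Degenerate Analytic Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe planning with Gaussian processes (GPs) requires the probability that a learned safety function stays positive along a whole continuous path. Existing methods discretize and sample, and their cost guarantees for precision $\epsilon$ are powers of $1/\epsilon$. We consider paths with a fixed number of pieces, along each of which the GP is analytic and non-degenerate. For this class, we give a deterministic algorithm that computes the continuous safety probability to within $\epsilon$ in time $\exp((\log 1/\epsilon)^{1/2+o(1)})$, which is smaller than every power of $1/\epsilon$. Under the counting exponential time hypothesis, the exponent $1/2$ is optimal for the class. The class contains every Gaussian-kernel posterior from noisy observations, along every piecewise analytic path without constant pieces.

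## 1 Introduction

A robot or an experimental design is safe only if it is safe at every point of its trajectory. When the safety function is modeled by a GP, a planner therefore needs the probability $\xi$ that the GP is positive along a continuous path. [Zimmer et al., 2020] replace the path by adaptively chosen points and estimate the resulting Gaussian integral by sampling. Their guarantee bounds the risk left at any single further point, and they name $\xi$ as another quantity of interest. The question behind their work is how much computation is needed to evaluate a continuous path to a prescribed precision.

In this paper, we answer this question for GPs that are analytic and non-degenerate along the path (Definition 1). Let $L=\log(1/\epsilon)$. For a fixed number of path pieces and a fixed regularity constant, we prove two bounds.

- The probability $\xi$ can be computed to within $\epsilon$ in deterministic time $\exp(O(\sqrt L\,(\log L)^{3/2}))$.
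- Time $\exp(o(\sqrt{L/\log L}))$ is impossible for this class, once the regularity constant is at least 80, unless the counting exponential time hypothesis fails.

The square root has the same origin in both bounds. Events that involve $k$ zeros of an analytic GP have probability roughly $e^{-k^2}$ or less, so only about $\sqrt L$ locations interact at precision $e^{-L}$. The algorithm integrates over these locations. The lower bound shows that their interaction can encode an arbitrary graph on about $\sqrt L$ vertices.

Section 2 reviews earlier work, and Section 3 defines the class of processes. Section 4 presents the algorithm, and Section 5 states the two bounds. Section 6 applies the result to GP posteriors, and Section 7 concludes. The proofs are in the Appendix.

## 2 Related Work

In safe learning, the closest works are [Zimmer et al., 2020] and [Tebbe et al., 2024]. The latter uses the Borell–TIS inequality to obtain cheap conservative bounds on the risk, which need not converge to the true risk. [Adler et al., 2012] treat rare excursions by importance sampling, at a cost polynomial in the inverse relative error.

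Computing $\xi$ amounts to computing the distribution of the maximum of a GP, a problem that goes back to Rice; see [Lindgren, 2019]. Grid methods are analyzed by [Azaïs and Genz, 2013]. Our algorithm is closest to the Rice series method of [Azaïs and Wschebor, 2009, Chapter 5]. They already observe that few terms suffice for very smooth processes. They evaluate the terms by Monte Carlo, which leaves a cost of $\epsilon^{-2}$ up to logarithms. Our bound on the number of zeros follows the small-ball method of [Priya, 2020]. To our knowledge, no subpolynomial cost bound was known, even for the Gaussian kernel on an interval.

We evaluate the terms through Picard–Fuchs equations, as [Lairez et al., 2019] do for volumes. Their conditional operation count has an exponent quadratic in the dimension, which gives no saving in dimension $\sqrt L$. Appendix B therefore proves the integration bound that we need. It combines the deformation from a Fermat polynomial [Sertöz, 2019], reduction by Macaulay matrices [Bostan et al., 2013], and an estimate of [Simpson, 1990].

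Gaussian orthant probabilities are #P-hard when the dimension is part of the input, since they count linear extensions [Brightwell and Winkler, 1991]. Our lower bound keeps the interval and the regularity constant fixed, and measures hardness in the precision.

## 3 Safety of Continuous Paths under a GP

Let $g$ be a GP on $\mathbb R^d$, where $g(\boldsymbol x)>0$ means that $\boldsymbol x$ is safe. Let the path consist of pieces $h_1,\dots,h_S:[0,1]\to\mathbb R^d$, and put $z^a(t)=g(h_a(t))$. The safety probability is
$$\xi=P\big(z^a(t)>0\ \text{ for all } a\le S,\ t\in[0,1]\big).\tag{1}$$
Logarithms are to base 2.

**Definition 1.** *Let $A\ge1$ be an integer. Jointly Gaussian real processes $z^a(t)=\sum_{i\ge0}c_{a,i}t^i$, $a=1,\dots,S$, are $A$-regular if, for every $a$:*

- *(R1) $E\,c_{a,i}^2\le 2^A16^{-i}$ for all $i$;*
- *(R2) $\operatorname{Var}z^a(t)\ge2^{-A}$ for all $t\in[0,1]$;*
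- *(R3) for each $r\ge1$ there are $t_1,\dots,t_r\in[0,1]$ with $\det\operatorname{Cov}(z^a(t_1),\dots,z^a(t_r))\ge(2r)^{-Ar^2}$.*

Condition (R1) is analyticity, and its radius 4 can be arranged by subdividing the path. Conditions (R2) and (R3) express non-degeneracy. The means need not vanish, and stationarity is not required. The dependence between different pieces is arbitrary, so self-intersections, two-sided limits and several safety functions are allowed.

## 4 Evaluation of a Continuous Path without a Grid

### 4.1 Problem Statement

An algorithm receives $A$, $S$ and $\epsilon$, and must return $\hat\xi$ with $|\hat\xi-\xi|\le\epsilon$. It may query $E\,c_{a,i}$ or $\operatorname{Cov}(c_{a,i},c_{a',i'})$ to any number of bits. A query costs the sum of its indices and the number of bits. All other work is counted in bit operations.

### 4.2 The Algorithm

Let $C_0$ be a sufficiently large absolute integer constant, and set
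$$L=\max\{\lceil\log(1/\epsilon)\rceil,\,(C_0AS)^3\},\qquad D=40L,\qquad M=2^AL,\qquad \eta=2^{-10L},$$
$$r=\Big\lceil\sqrt{L/(A\log L)}\Big\rceil,\qquad \kappa=\Big\lceil 2+\log M+\tfrac12Ar\log(2r)+3L/r\Big\rceil .$$
These choices give
$$\kappa=O\big(\sqrt{AL\log L}\big),\qquad S\kappa\log D\le L/2.\tag{2}$$

The algorithm replaces the $z^a$ by Gaussian polynomials $p^a$ of degree $D$ and applies inclusion–exclusion to their zeros.

Let $j\in\{0,\dots,\kappa-1\}^S$ and $|j|=\sum_aj_a$. We use variables $t_{a,i},v_{a,i}$ for $1\le i\le j_a$, and $u_a$. With $t_{a,0}=0$, define the region $R_j$ by
$$t_{a,i}-t_{a,i-1}>\eta/M,\qquad t_{a,i}<1,\qquad |v_{a,i}|<2M,\qquad 0<u_a<2M.$$
Let $\varphi_t$ be the joint density of all the variables $p^a(t_{a,i})$, $(p^a)'(t_{a,i})$ and $p^a(0)$. Put
$$\nu_j=\int_{R_j}\prod_{a,i}|v_{a,i}|\ \varphi_t(0,v,u)\,dt\,dv\,du.\tag{3}$$

**Algorithm 1** Continuous Safety Evaluation

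1. Query the mean and covariance of $(c_{a,i})_{a\le S,\,i\le D}$ with entrywise error at most $2^{-10D}$.
2. Add $2^{-8D}I$ to the covariance. Let $p^1,\dots,p^S$ be the polynomials whose coefficients have the resulting Gaussian law.
3. Compute each $\nu_j$ to within $\epsilon/(2\kappa^S)$, as in Appendices A.3 and B.
4. Return the computed value of $\sum_j(-1)^{|j|}\nu_j$.

### 4.3 Computational Requirements

The training data enter only through $A$ and through the $O(S^2L^2)$ queries of Step 1, each with $O(L)$ bits. Step 3 dominates the remaining cost. Its integrals have dimension at most $2S\kappa$, but their covariance matrices can be exponentially ill-conditioned. We therefore obtain each integral from a linear differential equation, at a cost that depends on the conditioning only through its logarithm.

## 5 Theoretical Results

Throughout this section, the process is $A$-regular.

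### 5.1 Few zeros and justification of the truncation

For a power series $f=\sum_if_it^i$, let $\|f\|=\sum_i|f_i|3^i$. This norm bounds $|f|$ on the disc $|t|\le3$. It also bounds $|f'|$ and $|f''|$ on $[0,1]$.

**Lemma 1 (Few zeros).** *There is a coupling of $z$ and $p$ such that, with probability at least $1-2^{-2L}$, the following hold for every $a$:*

1. *$\|p^a\|\le M$ and $\|z^a-p^a\|\le\eta$.*
2. *$|p^a|>\eta$ at $0$, at $1$, and at every zero of $(p^a)'$ in $[0,1]$.*
3. *$p^a$ has fewer than $\kappa$ zeros in $[0,1]$.*

On this event, the truncated inclusion–exclusion formula is exact. This gives the error bound.

**Lemma 2 (Truncation).** $\big|\xi-\sum_j(-1)^{|j|}\nu_j\big|\le\epsilon/2$.

### 5.2 A subpolynomial running time

**Lemma 3 (Cost of a term).** *Each $\nu_j$ can be computed to within $\epsilon/(2\kappa^S)$ in deterministic time $L^{O(S\kappa)}$.*

There are $\kappa^S\le L^S$ terms. Lemmas 2 and 3, together with (2), thus prove the main result.

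**Theorem 1 (Upper bound).** *For every $A$-regular process with $S$ pieces, Algorithm 1 returns $\xi$ to within $\epsilon$. It is deterministic and runs in time*
$$\exp\Big(O\big(S\sqrt{AL}\,(\log L)^{3/2}\big)\Big),\qquad L=\max\{\lceil\log(1/\epsilon)\rceil,(C_0AS)^3\},$$
*with an absolute implied constant. For fixed $A$ and $S$, this is $\epsilon^{-o(1)}$.*

### 5.3 A matching lower bound

The counting exponential time hypothesis (#ETH) states that, for some $c>0$, the satisfying assignments of 3-CNF formulas in $k$ variables cannot be counted deterministically in time $O(2^{ck})$. Under #ETH, the perfect matchings of $k$-vertex graphs cannot be counted in time $2^{o(k)}$ [Curticapean, 2018, Theorem 1.1].

**Theorem 2 (Lower bound).** *Counting the perfect matchings of a $k$-vertex graph reduces in polynomial time to $k+1$ evaluations of $\xi$ for 80-regular processes, with $S=1$ and $\epsilon=k^{-7k^2}$. Hence, under #ETH, no deterministic algorithm evaluates $\xi$ for all such processes in time*
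$$\exp\Big(o\Big(\sqrt{\log(1/\epsilon)/\log\log(1/\epsilon)}\Big)\Big).$$

**Remark 1.** *Fix $A\ge80$ and $S\ge1$. Since a piece can be repeated, the two theorems show under #ETH that the worst-case complexity is $\exp((\log1/\epsilon)^{1/2+o(1)})$. The lower bound concerns the whole class. It is not claimed for the Gaussian kernel alone.*

## 6 Gaussian Process Posteriors and Roadmaps

We now return to the model of [Zimmer et al., 2020]. A centered prior with kernel $K(\boldsymbol x-\boldsymbol x')$ is conditioned on $n$ observations $\boldsymbol Z_n$ with noise variance $\lambda^2>0$.

**Assumption 1.** *The kernel is $K(\boldsymbol x)=\int e^{i\omega\cdot\boldsymbol x}\varrho(d\omega)$, where $\int e^{c|\omega|}\varrho(d\omega)<\infty$ for some $c>0$, and $\varrho$ dominates a positive multiple of Lebesgue measure on some cube. The path has finitely many non-constant pieces, each analytic on a neighborhood of its closed parameter interval.*

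The Gaussian and rational quadratic kernels satisfy this assumption. So do polynomial splines without constant pieces.

**Corollary 1.** *Under Assumption 1, the path has a subdivision, independent of the data, along which every posterior is $A$-regular with*
$$A\le C\log\big(2+(n+|\boldsymbol Z_n|^2)/\lambda^2\big).$$
*Here $C$ depends only on the kernel and the path. In particular, Theorem 1 applies.*

The GP roadmap of [Zimmer et al., 2020] compares the safety of linear splines with a threshold $p_{\min}$. Suppose a spline is accepted when Algorithm 1 returns more than $p_{\min}+\epsilon$. Then every accepted continuous path has $\xi>p_{\min}$, and every path with $\xi>p_{\min}+2\epsilon$ is accepted. No sampling error enters this certificate.

## 7 Conclusion

For non-degenerate analytic GPs, the safety probability of a continuous path can be computed in time subpolynomial in $1/\epsilon$. Under #ETH, the square root in the exponent is optimal for this class. The result is asymptotic: the constants are large, the cost is exponential in the number of pieces, and we report no experiments. Kernels of finite smoothness, such as the Matérn family, are not covered.

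## Appendix A: Proofs

### A.1 Proof of Lemma 1

The covariance produced in Step 2 exceeds the true one by a matrix between $2^{-9D}I$ and $2^{-7D}I$. We can therefore realize the coefficients of $p$ as the $c_{a,i}$, $i\le D$, plus an independent Gaussian vector whose coordinates have $L^2$ norm at most $2^{-3D}$. Fix $a$ and drop it from the notation.

*Property 1.* By (R1), the $L^2$ norm of $\|z-p\|$ is at most
$$2^{-3D}3^{D+1}+2^{A/2}\sum_{i>D}(3/4)^i\le2^{-13L}.\tag{4}$$
Hence $P(\|z-p\|>\eta)\le2^{-3L}$.

For $q\ge2$, the $L^q$ norm of a Gaussian variable is at most $\sqrt q$ times its $L^2$ norm. So $\|z\|$ has $L^{3L}$ norm at most $4\sqrt{3L}\,2^{A/2}\le(M-1)/2$. Markov's inequality gives $P(\|z\|>M-1)\le2^{-3L}$.

*Property 2.* Suppose that Property 1 holds and Property 2 fails. By Taylor's formula, $|p|\le M\eta$ at some point of $2^{-5L}\mathbb Z\cap[0,1]$. By (R2) and (4), each $p(t)$ has standard deviation at least $2^{-A/2-1}$. This event therefore has probability at most
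$$(2^{5L}+1)\,M\eta\,2^{A/2+1}\le2^{-3L}.$$

*Property 3.* Suppose that Property 1 holds and that $p$ has zeros $s_1,\dots,s_\kappa\in[0,1]$. Each factor $3(t-s_l)/(9-s_lt)$ has modulus 1 on $|t|=3$, and modulus at most $1/2$ on $[0,1]$. Divide $p$ by these factors and apply the maximum principle. This gives $|p|\le2^{-\kappa}M$ on $[0,1]$, and hence $|z|\le2^{1-\kappa}M$ there.

Bounding the joint density at the $r$ points from (R3), this event has probability at most
$$(2^{2-\kappa}M)^r(2r)^{Ar^2/2}\le2^{-3L}.$$

The total failure probability is at most $4S\,2^{-3L}\le2^{-2L}$. ∎

### A.2 Proof of Lemma 2

Let $w=2|j|+S$, and let $C(t)$ be the $w\times w$ covariance matrix belonging to $\varphi_t$. Then $C(t)\succeq2^{-9D}V(t)V(t)^T$, where $V(t)$ maps the polynomial coefficients to the $w$ values and derivatives.

The columns of $V(t)$ for degrees $0,\dots,2j_a$ in each piece form a square block diagonal matrix. Its blocks are confluent Vandermonde matrices, with determinants $\pm\prod_it_{a,i}^2\prod_{i<l}(t_{a,i}-t_{a,l})^4$. The Cauchy–Binet formula gives
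$$\det C(t)\ge2^{-L^{O(1)}}\quad\text{on }R_j.\tag{5}$$
In particular, $\varphi_t$ exists.

Let $W_j$ count the tuples $t$ with all $p^a(t_{a,i})=0$ and $(t,((p^a)'(t_{a,i})),(p^a(0)))\in R_j$. The Kac–Rice formula with weights [Azaïs and Wschebor, 2009, Chapter 6] gives $EW_j=\nu_j$.

Consider the event of Lemma 1. Property 2 gives $|\min_{[0,1]}p^a|>\eta$. So $z^a$ is positive on $[0,1]$ exactly when $p^a$ is.

Property 2, Rolle's theorem and $|(p^a)'|\le M$ also show that the zeros of $p^a$ in $[0,1]$ are more than $\eta/M$ from each other and from $0$. None of them equals $1$. If there are $N_a$ such zeros, then $W_j=\prod_a\mathbf 1\{p^a(0)>0\}\binom{N_a}{j_a}$. Since $N_a<\kappa$,
$$\sum_j(-1)^{|j|}W_j=\prod_a\mathbf 1\{p^a(0)>0,\ N_a=0\}.$$
This is the indicator of the event in (1).

Almost surely $\sum_jW_j\le D^{S\kappa}\le2^{L/2}$, by (2). Taking expectations, the error is at most $2^{-2L}(1+2^{L/2})\le\epsilon/2$. ∎

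### A.3 Proof of Lemma 3

We use the following auxiliary bound, which is proved in Appendix B.

**Lemma 4.** *Let $b\ge\max(n,2)$. Consider at most $b$ nonzero polynomials $P_l\in\mathbb Z[x_1,\dots,x_n]$ of degree at most $b$, with coefficients of modulus at most $2^b$. The volume of $\{x\in(0,1)^n:\ P_l(x)>0\text{ for all }l\}$ can be computed to within $2^{-b}$ in deterministic time $b^{O(n)}$.*

Up to the constant $(2\pi)^{-w/2}$, the integrand in (3) is $\prod|v_{a,i}|\,(\det C)^{-1/2}e^{-x}$. Here $x\ge0$. Both $\det C$ and $x\det C$ are polynomials in $(t,v,u)$ with rational coefficients, of degree and bit size $L^{O(1)}$.

Let $E_B(x)=\sum_{i\le B}x^i/i!$. Then $0\le1/E_B(x)-e^{-x}\le2^{-B}$ for all $x\ge0$ [Cody et al., 1969]. By (5), there is $B=L^{O(1)}$ such that replacing $e^{-x}$ by $1/E_B(x)$ changes the integral by at most $2^{-3L}$. The new integral is the volume of
$$\Big\{(t,v,u,y):\ (t,v,u)\in R_j,\ \ y>0,\ \ y^2\det C\cdot E_B(x)^2<\prod v_{a,i}^2\Big\}.$$

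Multiply the last inequality by $(\det C)^{2B}$. All constraints are now polynomial, of degree and bit size $L^{O(1)}$, and can be expanded in time $L^{O(w)}$. By (5), the set lies in a box with sides $2^{L^{O(1)}}$. Rescale the box to the unit cube, and apply Lemma 4 with $n=w+1\le2S\kappa$ and $b=L^{O(1)}$. ∎

### A.4 Proof of Theorem 2

Notation in this subsection is local. We may assume that $k$ is even and larger than an absolute constant.

Let $X\in\mathbb R^k$ be centered Gaussian with covariance $I+\mathrm{Adj}/k$, where $\mathrm{Adj}$ is the adjacency matrix of the graph. Put
$$R(\gamma)=E\prod_{i=1}^k(1+\gamma X_i).$$
By Isserlis' formula, the coefficient of $\gamma^k$ is $k^{-k/2}\,\mathrm{pm}$, where $\mathrm{pm}$ is the number of perfect matchings. We construct a process whose safety probability is almost proportional to $R(\gamma)$.

**Construction.** Let $0\le\gamma\le k^{-2}$, $\eta=k^{-6k}$, $H=k^{5k}$ and $\theta_i=\pi i/k$. The Fejér kernels
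$$\ell_i(\theta)=\frac{\sin^2k(\theta-\theta_i)}{k^2\sin^2(\theta-\theta_i)},\qquad i=1,\dots,k,$$
are $\pi$-periodic trigonometric polynomials of degree below $2k$. They satisfy $0\le\ell_i\le1$, $|\ell_i'|\le2k$ and $\ell_i(\theta_l)=\mathbf 1\{i=l\}$.

Take standard Gaussians $g_m,g_m'$, independent of each other and of $X$, and define
$$Y(\theta)=\sum_{m\ge1\text{ odd}}a_m(g_m\cos m\theta+g_m'\sin m\theta),\qquad a_m=\begin{cases}2^{-40m},&m<k,\\ \eta^22^{-40m},&m>k,\end{cases}$$
$$B(\theta)=1+\gamma\sum_iX_i\ell_i(\theta)+H\sin^2k\theta,\qquad z(t)=Y(2\pi t)+\eta B(2\pi t).$$
Queries about $z$ can be answered in time polynomial in $k$ and in the cost of the query.

A shift by $\pi$ changes the sign of $Y$ and preserves $B$. The safety probability is therefore
$$\xi(\gamma)=P\big(|Y(\theta)|<\eta B(\theta)\text{ for all }\theta\big).$$

**Regularity.** A trigonometric polynomial of degree $m$ that is bounded by 1 on $\mathbb R$ is bounded by $e^{8\pi m}<2^{37m}$ on $|\theta|\le8\pi$. So on $|t|=4$, both $Y(2\pi t)$ and $\eta B(2\pi t)$ have $L^2$ norm at most 1. Cauchy's formula gives (R1). The term $m=1$ gives (R2) with $A=80$.

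For even $r$, sample the $r$ functions $\cos m\theta$ and $\sin m\theta$, with $m<r$ odd, at the points $\pi i/r$, $1\le i\le r$. The resulting vectors are orthogonal, with squared length $r/2$. For odd $r$, use $r$ of the points for $r+1$.

In both cases, the covariance of $Y$ at these points has smallest eigenvalue at least $\min_{m\le r}a_m^2$. The same then holds for $z$. This minimum is at least $2^{-80r}$ for $r\le k$, and at least $\eta^42^{-80r}\ge(2r)^{-80r}$ for $r>k$. This proves (R3).

**The safety probability.** Let $y_i=Y(\theta_i)/\eta$ and $b_i=B(\theta_i)=1+\gamma X_i$. The vector $y$ is independent of $X$. The covariance of $\eta y$ is at least $2^{-80k}I$ and has diagonal entries at most 1.

The density of $y$ therefore has a maximum $\rho\ge(2\pi)^{-k/2}\eta^k$, which does not depend on $\gamma$. On $[-2,2]^k$, the density is at least $(1-\eta)\rho$. We claim that
$$\xi(\gamma)=2^k\rho\,\big(R(\gamma)+O(k^{7-5k})\big).\tag{6}$$

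Let $G$ be the event $\max_i|X_i|\le k$. On $G$ we have $|b_i-1|\le1/k$. Also $P(G^c)\le2ke^{-k^2/2}$, and Jensen's inequality gives $E\prod b_i^2\le Ee^{2k\gamma|X_1|}=O(1)$. By Cauchy–Schwarz,
$$E\Big[\mathbf 1_{G^c}\prod_i|b_i|\Big]=O(k^{-5k}).\tag{7}$$
Safety implies $|y_i|<b_i$ for all $i$. Hence $\xi(\gamma)\le2^k\rho\,E\prod|b_i|$, and (7) gives the upper bound in (6).

For the lower bound, write $Y=Y_0+\eta^2T$, where $Y_0$ contains the frequencies below $k$. Both $|T|$ and $|T'|$ are bounded by $\Theta=\sum_mm2^{-40m}(|g_m|+|g_m'|)$. The $L^{2k}$ norm of $\Theta$ is at most $\sqrt{2k}$. Therefore
$$P(\Theta>1/\eta)\le(2k)^k\eta^{2k}\le\eta\,2^k\rho.$$

Put $\delta=k^6/H$. Suppose that $G$ holds, that $\Theta\le1/\eta$, and that $|y_i|<b_i-\delta$ for all $i$. Then $|Y_0(\theta_i)|/\eta\le3$. By the orthogonality above, each of the $k$ coefficients of $Y_0/\eta$ has modulus at most 6. The function $1+\gamma\sum X_i\ell_i-|Y|/\eta$ thus has Lipschitz constant at most $2k+6k^2+1\le k^3$.

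At distance $x\le\pi/(2k)$ from the nearest node modulo $\pi$, we have $\sin^2k\theta\ge x^2$. Hence
$$B-|Y|/\eta>\delta-k^3x+Hx^2>0,$$
so the path is safe. It follows that
$$\frac{\xi(\gamma)}{2^k\rho}\ge(1-\eta)\,E\Big[\mathbf 1_G\prod_i(b_i-\delta)\Big]-\eta=R(\gamma)-O(k\delta).$$
This proves (6).

**Recovering the count.** Evaluate $\xi(l/k^3)$ for $l=0,\dots,k$ to within $\epsilon=k^{-7k^2}$. This error is at most $k^{-5k}2^k\rho$. Since $R(0)=1$ and $R(\gamma)=O(1)$, dividing by the estimate of $\xi(0)$ gives each $R(l/k^3)$ with error $O(k^{7-5k})$. Finally,
$$\sum_{l=0}^k(-1)^{k-l}\binom klR(l/k^3)=k!\,k^{-7k/2}\,\mathrm{pm}.$$
The error on the left is $O(2^kk^{7-5k})$, so rounding recovers $\mathrm{pm}$.

For this $\epsilon$, we have $\sqrt{\log(1/\epsilon)/\log\log(1/\epsilon)}=O(k)$. An algorithm as in the theorem would thus count perfect matchings in time $2^{o(k)}$. ∎

### A.5 Proof of Corollary 1

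The feature map $\phi(\boldsymbol x)=e^{i\omega\cdot\boldsymbol x}\in L^2(\varrho)$ is holomorphic and bounded for $|\operatorname{Im}\boldsymbol x|<c/2$. Subdivide and rescale the path so that every $h_a$ maps a neighborhood of $|t|\le4$ holomorphically into this tube. The pieces remain non-constant.

In feature space, the posterior covariance is $(I+\lambda^{-2}\sum_i\phi(\boldsymbol x_i)\phi(\boldsymbol x_i)^*)^{-1}$. It lies between $\beta I$ and $I$, where $\beta=(1+nK(0)/\lambda^2)^{-1}$. The posterior mean has feature norm at most $|\boldsymbol Z_n|/(2\lambda)$.

Hence $E|z^a(t)|^2\le C(1+|\boldsymbol Z_n|^2/\lambda^2)$ on $|t|=4$, and Cauchy's formula gives (R1). The bound $\operatorname{Var}z^a(t)\ge\beta K(0)$ gives (R2).

For (R3), some coordinate of $h_a$, say the first, covers an interval of length $\ell>0$. We may take $\ell$ small. Choose $t_1,\dots,t_r$ at which this coordinate is equally spaced with step $\ell/r$. The prior variance of $\sum_lu_lg(h_a(t_l))$ is at least a constant times
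$$\int_{\text{cube}}\Big|\sum_lu_le^{i\omega\cdot h_a(t_l)}\Big|^2d\omega .$$

Fix $\omega_2,\dots,\omega_d$. Up to a phase, the sum is a polynomial of degree below $r$ in $e^{i\omega_1\ell/r}$, whose coefficients have moduli $|u_l|$. At $r$ equally spaced values of $\omega_1$ across the side of the cube, the arguments of this polynomial are at least $1/(Cr^2)$ apart. Lagrange interpolation bounds $|u|^2$ by $(2r)^{Cr}$ times the sum of its squared moduli at these values.

Averaging over translations of these values shows that the integral is at least $(2r)^{-Cr}|u|^2$, with a larger $C$. The posterior covariance at $t_1,\dots,t_r$ is thus at least $\beta(2r)^{-Cr}I$. This gives (R3) with the stated $A$. ∎

## Appendix B: Proof of Lemma 4

Notation in this appendix is local. We may assume that $b$ is large. Adding dummy variables, we may also assume that $n\ge3$ is odd. The letter $N$ denotes quantities $b^{Cn}$, where the absolute constant $C$ may increase from one occurrence to the next.

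### B.1 Reduction to a rational integral

Include the polynomials $x_i(1-x_i)$ among the $P_l$. Let $B$ be a sufficiently large fixed power of $b$. Following [Newman, 1964], put
$$\psi(y)=\prod_{i=-B}^{B}(y+2^i)^{2B},\qquad H(y)=\frac{\psi(y)}{\psi(y)+\psi(-y)}.$$
The denominator is at least 1, and $0\le H\le1$ on $\mathbb R$.

For $2^{-B}\le y\le2^B$, all the ratios $|y-2^i|/(y+2^i)$ are at most 1, and one of them is at most $1/3$. So $H(y)$ is within $3^{-2B}$ of $\mathbf 1\{y>0\}$ whenever $2^{-B}\le|y|\le2^B$. Define
$$f(x)=\frac{\prod_lH(P_l(x))}{1+(|x|^2/(2n))^B},\qquad \mathcal K=\{|x|^2\le4n\}.$$

On $\mathcal K$ we have $|P_l|\le2^B$. We also have $\sup_{\mathcal K}|P_l|\ge b^{-b}$, because $P_l$ is nonzero somewhere on the grid $\{0,1/b,\dots,1\}^n$. For measurable $E\subset\mathcal K$, [Brudnyi and Ganzburg, 1973] prove
$$\sup_{\mathcal K}|P_l|\le(4n|\mathcal K|/|E|)^b\sup_E|P_l|.$$
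So $\{x\in\mathcal K:|P_l|<2^{-B}\}$ has volume at most $4nb|\mathcal K|2^{-B/b}$.

The denominator of $f$ is at most $1+2^{-B}$ on the unit cube. The integral of $f$ outside $\mathcal K$ is at most $2^{-B}|\mathcal K|$. Together, these bounds show that $\int_{\mathbb R^n}f$ is within $2^{-b-2}$ of the required volume.

Write $f=\tilde Q/\tilde P$ with integer polynomials of degree and bit size $b^{O(1)}$, where $\tilde P\ge1$. Choose an even $d=b^{O(1)}$ with $d\ge\max(\deg\tilde P,\deg\tilde Q+n+1)$. Using a new variable $x_0$, homogenize $\tilde P$ and $\tilde Q$ to forms $P\ge0$ and $Q$ of degrees $d$ and $d-n-1$. Put
$$F_s=\sum_{i=0}^nx_i^d+sP,\qquad J(s)=\int_{\mathbb R^n}\frac{Q(1,x)}{F_s(1,x)}\,dx.$$

For $s>0$, the integrand of $sJ(s)$ lies between $0$ and $f$. Its relative distance from $f$ is at most $F_0(1,x)/s$. So there is $s_0=2^{b^{O(1)}}$ such that $|sJ(s)-\int f|\le2^{-b-2}$ for all $s\ge s_0$. It suffices to compute $J$ to $b^{O(1)}$ bits at one point of $[s_0,2s_0]$.

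### B.2 The differential equation

Let $X_s=\{F_s=0\}\subset\mathbb{CP}^n$, and let $\Omega=\sum_i(-1)^ix_i\,dx_0\cdots\widehat{dx_i}\cdots dx_n$. For a form $g$ of degree $qd-n-1$, let $[g]$ be the class of $(q-1)!\,g\Omega/F_s^q$ in $H^n(\mathbb{CP}^n\setminus X_s)$.

We use the following facts from [Griffiths, 1969], valid for smooth $X_s$.

- The residue map identifies this space with the primitive part of $H^{n-1}(X_s)$.
- We have $[g\,\partial_iF_s]=[\partial_ig]$ and $\frac{d}{ds}[g]=-[gP]$.
- At $s=0$, a basis is given by the classes $w_a=[x^a]$ with $0\le a_i\le d-2$ for all $i$ and with $d$ dividing $|a|+n+1$.

Let $\mu\le N$ be the number of these exponents $a$. They all have $q\le n$.

For $q=1,\dots,n+1$, define a linear map $T_q(s)$ on the forms of degree $qd-n-1$. It fixes $x^a$ if all $a_i\le d-2$. Otherwise it sends $x^a$ to $x^ax_i^{1-d}\partial_iF_s$, where $i$ is the first index with $a_i\ge d-1$.

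The matrix $T_q(0)$ is diagonal and invertible. So $\Delta(s)=\prod_q\det T_q(s)$ is an integer polynomial with $\Delta(0)\ne0$, of degree and bit size at most $N$. Its zero set $\Sigma$ lies in the annulus $2^{-N}\le|s|\le2^N$.

For $s\notin\Sigma$, inverting $T_q(s)$ writes any form as $\sum c_ax^a+\sum g_i\partial_iF_s$, where the $x^a$ are basis monomials. The second fact above then lowers $q$ by one. Repeating this for $x^aP$ and for $Q$ gives
$$w'=\mathcal M(s)\,w,\qquad [Q]=c(s)\cdot w.\tag{8}$$
The entries of $\Delta\mathcal M$ and $\Delta c$ are integer polynomials of degree and bit size at most $N$. Linear algebra computes them in time $N$.

For $q=n+1$ there are no basis monomials. So $\Delta(s)x_l^{(n+1)(d-1)}$ is a combination of the $\partial_iF_s$, with polynomial coefficients of degree and bit size at most $N$. Hence $X_s$ is smooth for $s\notin\Sigma$, and
$$|\nabla F_s(x)|^{-1}\le U(s)^N\quad\text{for }|x|=1,\qquad U(s):=2+|s|+1/|\Delta(s)|.\tag{9}$$
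A fundamental matrix of (8) is invertible. So the $w_a$ remain a basis for all $s\notin\Sigma$.

For $\operatorname{Re}s\ge0$, the orientable cycle $\mathbb{RP}^n$ avoids $X_s$. Thus $y(s)=\int_{\mathbb{RP}^n}w$ satisfies $y'=\mathcal My$ and $J=c\cdot y$. Polar coordinates give
$$y_a(0)=\frac d2\prod_{i=0}^n\int_{\mathbb R}x^{a_i}e^{-x^d}dx.$$
These numbers can be computed to $p$ bits in time polynomial in $p$ and $b$.

### B.3 Stability

The coefficients of (8) can be as large as $2^N$. We show that its solutions nevertheless grow only by factors $2^N$.

**Lemma 5.** *Suppose that $\rho\ge2^{-N}$, that $|s'|+\rho\le2^N$, and that the disc $|s-s'|\le2\rho$ avoids $\Sigma$. Then the solution of $Y'=\mathcal MY$, $Y(s')=I$, has norm at most $2^N$ on $|s-s'|\le\rho$.*

*Proof.* Let $\|\cdot\|_s$ be the Hodge norm on the primitive part of $H^{n-1}(X_s)$. It equals the smallest Fubini–Study $L^2$ norm of a smooth closed representative. Let $G(s)$ be the Gram matrix of the $w_a$ in this norm, with each $w_a$ identified with its residue.

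*(a) We have $\|w_a\|_s\le U(s)^N$.* Write $F=F_s$. Let $\iota$ denote contraction with the vector field
$$v=\sum_i\frac{\overline{\partial_iF}}{|\nabla F|^2}\,\frac{\partial}{\partial x_i},$$
so that $\iota\,dF=1$. If $\phi$ is a smooth form and $\phi/F^q$ is closed, then $F\,d\phi=q\,dF\wedge\phi$. Contracting gives $\phi=dF\wedge\iota\phi+F\iota\,d\phi/q$. For $q\ge2$, it follows that
$$\frac{\phi}{F^q}=\frac1{F^{q-1}}\Big(\frac{d\iota\phi}{q-1}+\frac{\iota\,d\phi}q\Big)-\frac1{q-1}\,d\Big(\frac{\iota\phi}{F^{q-1}}\Big).$$
The field $Fv$ is invariant under complex scaling. So if $\phi/F^q$ descends to projective space, both terms on the right do too.

Start from $\phi=(q-1)!\,x^a\Omega$ and lower the pole order to 1. The residue is then represented by the restriction of $\iota\phi$ to $X_s$. This form arises from $x^a\Omega$ and $v$ by at most $n$ contractions and $n$ differentiations. By (9), its coefficients on the unit sphere are at most $U(s)^N$. Since $X_s$ has volume $d\cdot\operatorname{vol}(\mathbb{CP}^{n-1})$, claim (a) follows.

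*(b) The eigenvalues of $G(s)$ lie in $[2^{-N},2^N]$ on $|s-s'|\le\rho$.* Let $\Gamma(s)$ be the matrix of cup products $\int_{X_s}w_a\wedge w_{a'}$. It is single-valued, holomorphic and invertible off $\Sigma$.

We have $\det G=|\det\Gamma|$. Indeed, in a real basis the two forms differ by the Weil operator, whose determinant is $\pm1$. A complex change of basis multiplies both sides by the same factor.

By [Carlson and Griffiths, 1980], when the pole orders of $[g]$ and $[g']$ add up to $n+1$, their cup product is $\pm d(2\pi i)^{n-1}$ times the Grothendieck residue of $gg'\,dx/\prod_i\partial_iF$. At $s=0$, the cup product is invariant under multiplying coordinates by $d$-th roots of unity. So $\Gamma_{aa'}(0)=0$ unless $a_i+a_i'=d-2$ for all $i$. In that case the formula gives modulus $(2\pi)^{n-1}d^{-n}$. Hence $|\det\Gamma(0)|\ge2^{-N}$.

By (a) and Hadamard's inequality, $|\det\Gamma|\le U^{N_1}$ for some integer $N_1\le N$. The function $\Psi=\Delta^{N_1}\det\Gamma$ is therefore bounded near $\Sigma$ and has polynomial growth. So $\Psi$ is a polynomial of degree at most $N$, and all its zeros $\sigma$ lie in $\Sigma$. On our disc,
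$$|\Psi(s)|=|\Psi(0)|\prod_\sigma\frac{|s-\sigma|}{|\sigma|}\ge2^{-N},\qquad 2^{-N}\le|\Delta(s)|\le2^N.$$
Thus $\det G\ge2^{-N}$ there, while (a) gives $\operatorname{tr}G\le2^N$. This proves (b).

*(c) Parallel transport inside $|s-s'|\le\rho$ changes Hodge norms by a factor of at most $2^N$.* The primitive cohomologies form a polarized variation of Hodge structure of rank $\mu$ off $\Sigma$. Let $\vartheta$ be its Higgs field. The basic estimate of [Simpson, 1990], in the explicit form of [Sabbah and Schnell, 2022, §16], says that on a punctured unit disc
$$\|\vartheta(\partial_t)\|\le\frac12\binom{\mu+1}{3}^{1/2}\frac{1}{|t|\,\big|\ln|t|\big|}.$$

Apply this at $|t|=1/2$, to a disc of radius $\rho/2$ whose center is at distance $\rho/4$ from $s$. We obtain $\|\vartheta(\partial_s)\|\le N/\rho$. A flat section $\alpha$ satisfies $\partial_s\|\alpha\|_s^2=-2\langle\vartheta(\partial_s)\alpha,\alpha\rangle_s$. So the gradient of $\ln\|\alpha\|_s$ is at most $N/\rho$, which proves (c).

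Row $a$ of $Y(s)$ expresses $w_a(s)$ in the basis obtained from $w(s')$ by parallel transport. By (b) and (c), the Gram matrix of that basis is at least $2^{-N}I$. By (b), $\|w_a\|_s\le2^N$. The lemma follows. ∎

### B.4 Numerical continuation

Approximate the zeros of $\Delta$ to $N$ bits, which takes time $N$. There are at most $N$ of them. We can therefore choose an angle $\alpha\in[0,1]$ and a rational $s_*\in[s_0,2s_0]$ with two properties. The argument of every zero is at least $1/N$ away from $\alpha$. The modulus of every zero is at least $s_*/N$ away from $s_*$.

Follow the ray from $0$ to $s_*e^{i\alpha}$, and then the circular arc to $s_*$. Each point $s$ of this route has distance at least $\max(|s|,2^{-N})/N$ from $\Sigma$.

The route can thus be covered by at most $N$ steps between points of $\mathbb Q(i)$, with bit size at most $N$ and nonnegative real part. We choose the steps so that each starts at the center of a disc as in Lemma 5 and has length at most $\rho/2$.

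By Lemma 5 and Cauchy's estimate, $p+N$ Taylor terms give the transition matrix of one step to $p$ bits. These terms are computed exactly from (8), in time polynomial in $p$ and $N$.

There are at most $N$ transition matrices, each of norm at most $2^N$, and $|c(s_*)|\le2^N$. Multiplying them with $y(0)$ therefore loses only $b^{O(n)}$ bits. A working precision $p=b^{O(n)}$ gives $J(s_*)$ to the required accuracy, in total time $b^{O(n)}$. ∎
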